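# Finite-time blow-up of an actor-critic gradient flow for entropy regularised MDPs with unbounded features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how fast the features of a linear critic may grow in the action before the entropy-regularised actor-critic flow can blow up in finite time. The answer is an integral test. For a Gaussian reference measure it allows growth like $(\ln|a|)^{3/2}$ and no higher power. Beyond this threshold, a single MDP with bounded cost and three features blows up under every timescale separation. If the critic is solved instantaneously, the threshold drops to $\ln|a|$, so an infinitely fast critic is strictly less stable than a critic of finite speed. Under $Q$-function realisability, by contrast, a constant timescale separation prevents blow-up and gives exponential convergence on both sides of the threshold.

## 1. Introduction

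An actor-critic method improves a policy using an estimate of its value, and learns that estimate from data generated by the same policy. Entropy regularisation adds a second feedback loop. The relative entropy of the policy enters the critic's target, and a large critic makes the policy concentrate, which increases its relative entropy. With a continuum of actions, nothing bounds this entropy in advance.

Zorba, Šiška and Szpruch [1] studied this loop for a temporal difference (TD) critic coupled to a Fisher–Rao actor. They proved that the entropy stays finite at all finite times, without assuming that the critic can represent the true value functions. They take the features to satisfy $|\phi|\le1$ and regard this as a normalisation.

Rescaling does normalise a bounded feature map. On $A=\mathbb R^d$, however, even a feature linear in the action is unbounded. We show that the stability theorem of [1] survives only very slow growth, and we find the exact amount.

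### 1.1. Related works

The closest work is [1]. Besides stability, it proves best-iterate convergence at rate $e^{-\tau t/2}$ under realisability, with an exponentially growing timescale separation. The discrete-time sequel [2] also takes $|\phi|\le1$. The analysis of soft actor-critic in [3] assumes a bounded critic oracle. The flows in [4, 5] use exact policy evaluation, and [5] also uses the value as a Lyapunov function. For finite MDPs, mirror descent with one-step tabular Bellman updates converges for every constant actor step size [6]. Unbounded features have been treated in the linear-quadratic problem, using its special structure [7].

The classical divergence examples for TD use off-policy sampling or a nonlinear critic [8, 9]. Our critic is linear and on-policy, and it converges for each fixed policy. We know of no earlier example of finite-time blow-up for this flow.

### 1.2. Our Contribution

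We address the following question.

*For which growth of the features can the actor-critic flow blow up in finite time, and does a faster critic prevent it?*

There are two difficulties.

- The entropy can grow faster than linearly in the policy parameter, so the Grönwall argument of [1] does not apply.
- Large entropy forces large on-policy features, and these damp the critic. With one feature and bounded cost the damping always wins (Remark 3.1), so a counterexample has to evade it.

Our results are as follows.

- We give a necessary and sufficient integral test for the absence of blow-up (Theorems 3.1 and 3.2). It does not depend on the discount factor, the temperature or the timescale separation.
- We give the corresponding test for an instantaneous critic, which is strictly more demanding (Corollary 3.1).
- Under realisability, we prove stability and convergence for unbounded features and costs. The required timescale separation does not involve their growth (Theorem 4.1).

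### 1.3. Notation

We write $B_b(E)$ for the bounded measurable functions on $E$, and $\nu(f)=\int f\,d\nu$. For a policy $\pi$ and a transition kernel $P$, let
$$\pi f(s)=\int_A f(s,a)\,\pi(da|s),\qquad Pf(s,a)=\int_S f(s')\,P(ds'|s,a).$$
Then $P_\pi=\pi P$ is a kernel on $S$ and $P^\pi=P\pi$ is a kernel on $S\times A$. The coordinates of a vector $w$ are $w^{(k)}$, and $\mathbf e_k$ is the $k$-th unit vector.

### 1.4. Entropy regularised Markov Decision Processes

Let $(S,A,P,c,\gamma)$ be an MDP with Polish $S$ and $A$ and with $\gamma\in(0,1)$. Fix $\tau>0$ and a **non-atomic** reference probability measure $\mu$ on $A$.

Growth is measured by a measurable envelope $F:A\to[1,\infty)$. So that the Gibbs policies below can be normalised, we assume throughout that
$$\Lambda(r):=\ln\int_A e^{rF}d\mu<\infty\qquad\text{for all }r>0.$$
The function $m(r):=\Lambda(r)/r$ is continuous, non-decreasing and at least $1$.

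Let $\Pi_F$ be the class of policies $\pi(da|s)\propto e^{f(s,a)}\mu(da)$ with $|f|\le rF$ for some $r$. Let $\Pi_\mu$ be the subclass with bounded $f$. For $\pi\in\Pi_F$, put $\mathrm{KL}^\pi(s)=\mathrm{KL}(\pi(\cdot|s)|\mu)$ and
$$V^\pi=(I-\gamma P_\pi)^{-1}(\pi c+\tau\mathrm{KL}^\pi),\qquad Q^\pi=c+\gamma PV^\pi,\qquad A^\pi=Q^\pi+\tau\ln\frac{d\pi}{d\mu}-V^\pi .$$
When $|c|\le CF$, each $V^\pi$ is bounded and there is an optimal policy $\pi^*\in\Pi_F$ with value $V^*$ (Appendix A).

Fix a probability measure $\beta$ on $S\times A$ and let $\nu=\beta P$. The occupancy measures $d^\pi_\beta=(1-\gamma)\sum_n\gamma^n\beta(P^\pi)^n$ and $d^\pi_\nu=(1-\gamma)\sum_n\gamma^n\nu P_\pi^n$ satisfy
$$d^\pi_\beta=(1-\gamma)\beta+\gamma\,d^\pi_\beta P^\pi=(1-\gamma)\beta+\gamma\,d^\pi_\nu\otimes\pi. \tag{1}$$
We write $\|\cdot\|_\pi$ for the norm of $L^2(d^\pi_\beta)$.

## 2. Dynamics

Given measurable features $\phi:S\times A\to\mathbb R^N$, let $Q_\theta=\langle\theta,\phi\rangle$. The Bellman error and the TD semi-gradient are
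$$\delta^\pi_\theta=Q_\theta-c-\gamma P(\pi Q_\theta+\tau\mathrm{KL}^\pi),\qquad g(\theta,\pi)=\int\delta^\pi_\theta\,\phi\;d^\pi_\beta(ds,da).$$
A *timescale separation* is a continuous function $\eta:[0,\infty)\to[1,\infty)$. The flow of [1] is
$$\dot\theta_t=-\eta_t\,g(\theta_t,\pi_t),\qquad \partial_t\ln\frac{d\pi_t}{d\mu}=-(G_t-\pi_tG_t),\qquad G_t=Q_{\theta_t}+\tau\ln\frac{d\pi_t}{d\mu}. \tag{2}$$
It starts from $\theta_0\in\mathbb R^N$ and $\pi_0\propto e^{f_0}\mu$ with $f_0$ bounded. By variation of constants, the actor equation takes the familiar log-linear form
$$\pi_t\propto\exp\big(e^{-\tau t}f_0-Q_{w_t}\big)\mu,\qquad \dot w_t=\theta_t-\tau w_t,\qquad w_0=0. \tag{3}$$
We therefore treat (2) as an ODE for $(\theta,w)$.

We also consider the formal limit $\eta=\infty$, in which (3) is coupled to $g(\theta_t,\pi_t)=0$. We call this the flow with an *instantaneous critic*.

**Assumption 2.1.** There is $C_F$ with $|\phi(s,a)|+|c(s,a)|\le C_FF(a)$ for all $(s,a)$, and $\phi,c\in L^2(\beta)$.

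**Assumption 2.2.** $\lambda_\beta:=\lambda_{\min}\big(\int\phi\phi^\top d\beta\big)>0$.

For $F=1$ these are, up to scaling, the assumptions on the model in the stability theorem of [1]. The next assumption is used only in Section 4.

**Assumption 2.3** (Realisability). For every $\pi\in\Pi_\mu$ there is $\theta_\pi$ with $Q^\pi=Q_{\theta_\pi}$.

Our basic tool is the monotonicity of on-policy TD. It goes back to [9], and the version for $d^\pi_\beta$ is in [1, Lemma B.1]. We state it relative to an arbitrary comparison vector.

**Lemma 2.1.** *Let Assumptions 2.1 and 2.2 hold. For $\pi\in\Pi_F$, $\theta,\vartheta\in\mathbb R^N$ and $z=\theta-\vartheta$,*
$$\langle g(\theta,\pi),z\rangle\ge(1-\sqrt\gamma)\|Q_z\|_\pi^2-\|\delta^\pi_\vartheta\|_\pi\|Q_z\|_\pi,\qquad \|Q_z\|_\pi^2\ge(1-\gamma)\lambda_\beta|z|^2 .$$

**Lemma 2.2.** *Under Assumptions 2.1 and 2.2, each of the two flows has a unique maximal solution, defined on an interval $[0,T_*)$. If $T_*<\infty$, then $|\theta_t|+|w_t|$ is unbounded on this interval.*

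Both lemmas are proved in Appendix A.

## 3. Stability

For $\alpha>0$ define
$$\mathcal I_\alpha:=\int_1^\infty\frac{dr}{r\,m(r)^\alpha}.$$
This quantity depends only on $\mu$ and $F$. Its divergence rules out blow-up.

**Theorem 3.1** (Stability). *Let Assumptions 2.1 and 2.2 hold.*

1. *If $\mathcal I_{2/3}=\infty$, then for all initial data and every timescale separation, $T_*=\infty$ and $\sup_s\mathrm{KL}^{\pi_t}(s)$ is bounded on bounded time intervals.*
2. *If $\mathcal I_1=\infty$, the same holds with an instantaneous critic.*

The proof is in Appendix B.1. Our main result is the exact converse, with no regularity assumption on $F$.

**Theorem 3.2** (Blow-up). *Fix any $\gamma\in(0,1)$ and $\tau>0$.*

1. *Suppose $\mathcal I_{2/3}<\infty$. Then there are an MDP with countable state space and bounded cost, a state $s_*$, a measure $\beta$ and features with $N=3$ such that Assumptions 2.1 and 2.2 hold and the following is true. For $\pi_0=\mu$, every $|\theta_0|\le1$ and every timescale separation, we have $T_*\le1$ and*
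$$|\theta_t|\to\infty,\qquad \mathrm{KL}(\pi_t(\cdot|s_*)|\mu)\to\infty,\qquad V^{\pi_t}(s_*)\to\infty\qquad\text{as }t\uparrow T_*.$$
2. *Suppose $\mathcal I_1<\infty$. Then there is such a model in which the flow with an instantaneous critic, started from $\pi_0=\mu$, blows up in the same way.*

The proof is in Appendix B.2. In the construction, one coordinate of $w$ makes the policy select a rare action with a very large feature. TD holds the corresponding coordinate of $\theta$ near zero, but the entropy of that action drives the other coordinates upwards. Two coordinates take turns in this role. The remaining coordinate acts as a clock and sends the occupancy measure to states where the exchange runs ever faster.

**Corollary 3.1.** *Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$ and let $F(a)=(\ln(e+|a|))^q$. Among models satisfying Assumptions 2.1 and 2.2, finite-time blow-up is as follows.*

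| Growth | Finite timescale separation | Instantaneous critic |
|---|---|---|
| $0<q\le1$ | impossible | impossible |
| $1<q\le3/2$ | impossible | possible |
| $q>3/2$ | possible | possible |

The proof is in Appendix B.3. In particular, features of at most linear growth in a Gaussian action can cause blow-up. In the middle row, it is the lag of the critic that keeps the solution finite.

**Remark 3.1.** If $N=1$ and $c$ is bounded, neither flow blows up, whatever $F$ is. Indeed, adding $\mathrm{KL}(\mu|\pi_t)\ge0$ to $\mathrm{KL}^{\pi_t}$ and using (3) gives $\mathrm{KL}^{\pi_t}\le C+|w_t|(C+|\pi_t\phi|)$. By (1) and Assumption 2.2, the Bellman error of the zero vector then satisfies $\|\delta_0^{\pi_t}\|_{\pi_t}\le C(1+|w_t|)\|\phi\|_{\pi_t}$. Since $\|Q_\theta\|_\pi=|\theta|\,\|\phi\|_\pi$, Lemma 2.1 gives $|\theta_t|\le C(1+\sup_{r\le t}|w_r|)$, and Grönwall's lemma applies.

## 4. Convergence

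Theorem 3.2 shows that timescale separation alone cannot prevent blow-up. We now show that it can when the critic is realisable. The first step is that, with entropy regularisation, realisability forces the MDP to be linear. Put
$$\kappa:=\max_{\theta\ne0}\frac{|\theta|}{\beta(|Q_\theta|)},\qquad \Gamma:=\lambda_\beta(1-\gamma)(1-\sqrt\gamma).$$
The constant $\kappa$ is finite by Assumption 2.2.

**Lemma 4.1.** *Under Assumptions 2.1–2.3 there are $\theta_c\in\mathbb R^N$ and a linear map $\Psi:B_b(S)\to\mathbb R^N$ with*
$$c=Q_{\theta_c},\qquad Pf=Q_{\Psi f},\qquad |\Psi f|\le\kappa\,\nu(|f|).$$
*Hence $Q^\pi=Q_{\theta_\pi}$ for every $\pi\in\Pi_F$, where $\theta_\pi=\theta_c+\gamma\Psi V^\pi$.*

The proof is in Appendix C.1.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold. Take $R>|\theta_0-\theta_{\pi_0}|+2\gamma\kappa\,\nu(V^{\pi_0}-V^*)$ and suppose that*
$$\eta_t\ge\Gamma^{-1}\max\{\kappa\lambda_\beta R,\,3\tau\}\qquad\text{for all }t\ge0.$$
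*Then $T_*=\infty$ and $\sup_{t,s}\mathrm{KL}^{\pi_t}(s)<\infty$. Moreover there is $C<\infty$ such that, for all $t\ge0$,*
$$|\theta_t-\theta_{\pi^*}|+\sup_s\big(V^{\pi_t}(s)-V^*(s)\big)\le Ce^{-2\tau t}.$$

The proof is in Appendix C.2. The condition on $\eta$ contains neither $F$ nor $C_F$. The reason is that critic error can raise the value only at a rate proportional to its squared on-policy norm, and this is the quantity that TD dissipates.

## 5. Limitations

Theorem 3.2 is a worst-case statement, and its features are piecewise constant in the action. Its models are not realisable. We do not know whether a realisable model can blow up when $\eta$ is below the threshold of Theorem 4.1, or whether two features suffice for blow-up.

The envelope must have all exponential moments and may not depend on the state, which excludes the linear-quadratic problem. We also work in continuous time and without sampling error.

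## Appendix A. Auxiliary results

**Lemma A.1.** *If $\pi\propto e^f\mu$ with $|f|\le rF$ and $r\ge1$, then $\mathrm{KL}^\pi\le2\Lambda(2r)$ and $(\pi F^2)^{1/2}\le2\Lambda(2r)$.*

*Proof.* By Jensen's inequality the normalising constant is at least $e^{-r\mu(F)}\ge e^{-\Lambda(r)}$. So $d\pi/d\mu\le e^{rF+\Lambda(r)}$ and $\pi e^{rF}\le e^{\Lambda(2r)+\Lambda(r)}$. Since $y\mapsto e^{\sqrt y}$ is convex on $[1,\infty)$, we get $r(\pi F^2)^{1/2}\le\Lambda(2r)+\Lambda(r)$. To finish, use $\mathrm{KL}^\pi\le r\,\pi F+\Lambda(r)$ and $2\Lambda(r)\le\Lambda(2r)$. ∎

Thus $V^\pi$ is bounded for $\pi\in\Pi_F$. Substituting the definitions gives the performance difference identity (cf. [4]):
$$(I-\gamma P_{\pi'})(V^{\pi'}-V^\pi)=\pi'A^\pi+\tau\,\mathrm{KL}(\pi'|\pi),\qquad \pi,\pi'\in\Pi_F. \tag{4}$$

The map $f\mapsto-\tau\ln\int e^{-(c+\gamma Pf)/\tau}d\mu$ is a $\gamma$-contraction of $B_b(S)$. Let $V^*$ be its fixed point, and set $Q^*=c+\gamma PV^*$ and $\pi^*\propto e^{-Q^*/\tau}\mu$. Then $\pi^*\in\Pi_F$, $V^{\pi^*}=V^*$ and $A^{\pi^*}=0$. Hence (4) gives
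$$V^\pi-V^*=\tau(I-\gamma P_\pi)^{-1}\mathrm{KL}(\pi|\pi^*)\ge0. \tag{5}$$

### A.1. Proof of Lemma 2.1

By (1), $\gamma d^\pi_\beta P^\pi\le d^\pi_\beta$. Jensen's inequality then gives $\|\gamma P^\pi f\|_\pi\le\sqrt\gamma\|f\|_\pi$. Now take the inner product of $\delta^\pi_\theta=\delta^\pi_\vartheta+(I-\gamma P^\pi)Q_z$ with $Q_z$ and apply Cauchy–Schwarz. The second bound follows from $d^\pi_\beta\ge(1-\gamma)\beta$. ∎

### A.2. Proof of Lemma 2.2

On bounded sets of $(t,w)$, the density in (3) and its first two derivatives in $(t,w)$ are bounded by $Ce^{CF(a)}$, uniformly in $s$. So for each $k$, the map $(t,w)\mapsto\pi$ is $C^1$ for the norm $\sup_s\int F^k\,|\pi|(da|s)$, and $\mathrm{KL}^\pi$ is $C^1$ in $B_b(S)$.

By the Neumann series, $V^\pi$ is $C^1$ in $B_b(S)$ and $d^\pi_\nu$ is $C^1$ in total variation. By (1), $g$ is affine in $\theta$ with $C^1$ coefficients. Its linear part is invertible by Lemma 2.1, so the instantaneous critic is a $C^1$ function of $(t,w)$. The Picard–Lindelöf theorem now applies to both flows. ∎

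## Appendix B. Proof of Stability Results

### B.1. Proof of Theorem 3.1

Fix $T<\infty$ and consider $t<\min\{T,T_*\}$. Constants may depend on $T$, $\eta$, the model and the initial data. Let $R_t=1+\int_0^t|\theta_r|\,dr$, so that $|w_t|\le R_t$. By (1), (3) and Lemma A.1, there is $B\ge1$ with
$$\sup_s\mathrm{KL}^{\pi_t}(s)+\|\delta^{\pi_t}_0\|_{\pi_t}\le C\Lambda(BR_t).$$

For finite $\eta$, Lemma 2.1 with $\vartheta=0$ and Young's inequality give $\frac d{dt}|\theta_t|^2\le C\Lambda(BR_t)^2$. As in the Keller–Osserman argument, we multiply by $|\theta_t|=\dot R_t$ and integrate:
$$\dot R_t^{\,3}\le|\theta_0|^3+C\int_1^{R_t}\Lambda(Br)^2dr\le CR_t^3\,m(BR_t)^2 .$$

For the instantaneous critic, Lemma 2.1 with $g=0$ and $\vartheta=0$ gives $\dot R_t=|\theta_t|\le C\Lambda(BR_t)$.

In both cases $\dot R_t\le CR_t\,m(BR_t)^\alpha$, with $\alpha=2/3$ and $\alpha=1$ respectively. Therefore
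$$\int_B^{BR_t}\frac{dr}{r\,m(r)^\alpha}\le CT .$$
If $\mathcal I_\alpha=\infty$, this bounds $R_t$, and with it $w_t$, $\theta_t$ and the entropy. Lemma 2.2 gives $T_*>T$. ∎

### B.2. Proof of Theorem 3.2

Take $\alpha=2/3$ for part 1 and $\alpha=1$ for part 2. We first choose $\epsilon\in(0,1/4]$ small, depending only on $\gamma$, and then choose $u_0$ large. The positive constants $C,C_0,C_1,c_0,c_1$ depend only on $\gamma$. The constant $C'$ may also depend on $\epsilon,\tau,\mu,F$, but not on $u_0$.

#### Step 1. The trajectory to be followed

For $u\ge1$ put
$$\sigma(u)=\frac{u}{\int_0^um(r)^{-\alpha}dr},\qquad h(u)=u\sigma(u),\qquad x(u)=\epsilon^{-1}\sigma(u)^{1/\alpha-1}.$$
Monotonicity of $m$, the identity $u\sigma'/\sigma=1-\sigma/m^\alpha$ and Fubini's theorem give
$$1\le\sigma\le m^\alpha,\qquad 0\le u\sigma'\le\sigma,\qquad \int_1^\infty\frac{du}{h(u)}\le1+\mathcal I_\alpha<\infty. \tag{6}$$
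In particular $\sigma(u)\le\sigma(1)u$ and $\sigma(u)\to\infty$. We require $u_0\ge2/\epsilon$ and $\sigma(u_0)\ge\tau/\epsilon$. For real $p$ we write $\bar p=\max\{p,u_0\}$.

Define a direction and a reference critic by
$$v(u)=\Big(1,\ \big(\sin\ln u-\tfrac12\big)^+,\ \big(-\sin\ln u-\tfrac12\big)^+\Big),\qquad \vartheta(u)=h(u)v(u).$$
Then $0\le v^{(k)}\le1$ and $|v|\le2$. Also $\vartheta$ is locally Lipschitz, with $|\vartheta'|\le5\sigma$ almost everywhere. Let $j(u)=2$ if $\sin\ln u\le0$, and $j(u)=3$ otherwise. Then
$$v^{(j(u))}(u')=0\quad\text{whenever }|\ln(u'/u)|\le\tfrac12 . \tag{7}$$

Let $b=\frac12e^{-2\pi}\int_0^{2\pi}(\sin y-\frac12)^+dy\in(0,1)$. Substituting $u=e^y$ shows that $\int_{e^{-2\pi}p}^pv^{(k)}(u)\,du\ge2bp$ for $k=2,3$. Define a reference curve and a tube around it by
$$W(p)=\int_0^pv(\bar u)\,du,\qquad \mathcal T=\big\{w\in\mathbb R^3:\ p:=w^{(1)}\ge-u_0,\ \ |w-W(p)|\le b\bar p\big\}.$$
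Since $e^{2\pi}<1000$, every $w\in\mathcal T$ satisfies
$$|w|\le3\bar p,\qquad\text{and}\qquad w^{(2)},w^{(3)}\ge bp\ \text{ if }p\ge1000u_0. \tag{8}$$

#### Step 2. Rare actions on which $F$ is large

For each $u\ge1$ there is $H$ with
$$H\ge m(u)/2,\qquad \mu(F\ge H)\ge e^{-2uH}. \tag{9}$$
Otherwise, with $y=um(u)/2$,
$$e^{2y}=\int e^{uF}d\mu\le e^y+\int_{m(u)/2}^\infty ue^{uH}e^{-2uH}dH=e^y+e^{-y},$$
which is false because $y\ge1/2$.

#### Step 3. The model

For $n\ge1$ let $u_n=\max\{n^2,u_0\}$, $x_n=x(u_n)$ and $j_n=j(u_n)$. Call $n$ *early* if $u_n\le2000u_0$, and *late* otherwise.

For early $n$ put $y_n=x_n/\epsilon$. For late $n$, take $H_n$ from (9) with $u=u_n$, let $L=\max\{1,(\gamma\tau\epsilon^2)^{-1}\}$, and put
$$\ell_n=2Lu_nH_n,\qquad M_n=\frac{8\ell_n}{bu_n},\qquad y_n=\frac{\gamma\tau\ell_n}{h(u_n)}.$$
Since $\mu$ is non-atomic, there is a set $E_n\subset\{F\ge H_n\}$ with $\mu(E_n)=e^{-\ell_n}$. For late $n$ we have $\ell_n\ge u_n\ge2/\epsilon$, and (6) gives
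$$\frac{y_n}{M_n}=\frac{\gamma\tau b}{8\sigma(u_n)}\le\frac b8,\qquad y_n\ge\frac{m(u_n)}{\epsilon^2\sigma(u_n)}\ge\frac{x_n}\epsilon. \tag{10}$$
For all $n$ put $\omega_n=(x_n/y_n)^2\le\epsilon^2$.

The states are $s_{\rm in}$, $s_*$, $s_\dagger$ and the pairs $(n,k)$ with $n\ge1$ and $k\in\{1,2,3\}$. The three states with a given $n$ form *block $n$*. Unless stated otherwise below, the feature and the cost are zero and the next state is $s_\dagger$.

- **At $s_{\rm in}$.** Split $A$ into three sets of $\mu$-measure $1/3$, and let $\phi=\mathbf e_k$ on the $k$-th set. The next state is $s_*$.
- **At $s_*$.** Split $A$ into sets $B_n$, $n\ge1$, with $\mu(B_n)=(e-1)e^{-n}$. On $B_n$ let $\phi=\mathbf e_1/n$, and move to each state of block $n$ with probability $\omega_n/3$.
- **At $(n,k)$ with $n$ early.** For all actions, $\phi=y_n\mathbf e_k$ and $c=y_n\vartheta^{(k)}(u_n)$.
- **At $(n,k)$ with $n$ late.** On $E_n$ let $\phi=y_n\mathbf e_k-M_n\mathbf e_{j_n}$, and move to $(n,j_n)$ with probability $v^{(k)}(u_n)$. By (7), this probability is zero when $k=j_n$.

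Take $\beta=\delta_{s_{\rm in}}\otimes\mu$, so that $\lambda_\beta=1/3$. Only finitely many $n$ are early, so $c$ is bounded, and clearly $c\ge0$. In a late block, $|\phi|\le2M_n\mathbf 1_{E_n}\le(32L/b)F$. Thus Assumptions 2.1 and 2.2 hold.

Since $\pi_0=\mu$, every policy along the flow has the form $\pi_w\propto e^{-Q_w}\mu$. With $p=w^{(1)}$, put
$$\rho_n:=\pi_w(B_n|s_*)\propto e^{-n-p/n}.$$
Under $d_\beta^{\pi_w}$, block $n$ has mass at most $\rho_n\omega_n$, and each of its states has mass at least $(1-\gamma)\gamma^2\rho_n\omega_n/3$.

#### Step 4. The policy selects the blocks at the current scale

Call $n$ *active* if $|u_n-\bar p|\le\epsilon\bar p$.

**Lemma B.1.** *As $u_0\to\infty$, $\ \sup_{p\in\mathbb R}\sum_{n\ \mathrm{inactive}}\rho_n(u_n+\bar p)^7\to0$.*

*Proof.* First let $p\ge u_0$. Then $\rho_n\propto\exp(-(n-\sqrt p)^2/n)$. Comparison with the term $n=\lceil\sqrt p\rceil$ gives $\rho_n\le\exp(1-(n-\sqrt p)^2/n)$.

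Put $q_n=\max\{n,\sqrt p\}$. If $n$ is inactive, then $|n^2-p|>\epsilon p$, and so $|n-\sqrt p|\ge\epsilon q_n/4$. The sum is therefore at most $\sum_n(2q_n^2)^7e^{1-\epsilon^2q_n/16}$, which tends to zero as $p\to\infty$.

Now let $p<u_0$. The function $n\mapsto\mathbf 1_{\{n\text{ inactive}\}}(u_n+\bar p)^7$ is the same as for $p=u_0$, and it is non-decreasing. The likelihood ratio of $\rho$ at $p$ to $\rho$ at $u_0$ is proportional to $e^{(u_0-p)/n}$, which decreases in $n$. So the sum is at most its value at $p=u_0$. ∎

#### Step 5. TD pulls the critic towards the reference

**Lemma B.2.** *There are $c_0,C_0>0$ such that the following holds for large $u_0$. If $w\in\mathcal T$ and $z=\theta-\vartheta(\bar p)$ satisfies $|z|\ge C_0\epsilon h(\bar p)$, then*
$$\langle g(\theta,\pi_w),z\rangle\ge c_0\,x(\bar p)^2|z|^2 .$$

*Proof.* Write $\pi=\pi_w$, write $h,x,\vartheta$ for the values at $\bar p$, and let $\delta=\delta^\pi_\vartheta$. By Lemma 2.1 it suffices to prove
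$$\|Q_z\|_\pi\ge c_1x|z|,\qquad \|\delta\|_\pi\le C\epsilon xh. \tag{11}$$

*Active blocks.* Let $n$ be active. By (6), $x_n$ and $h(u_n)$ are within a factor $2$ of $x$ and $h$, and $|\vartheta(u_n)-\vartheta|\le10\epsilon h$. By (7), $\vartheta^{(j_n)}=0$.

If $n$ is also late, then $p\ge1000u_0$. By (8) and (10), at each state of block $n$ and on $E_n$,
$$-Q_w\ge M_nbp-3y_np\ge\tfrac58M_nbp\ge\tfrac12M_nbu_n=4\ell_n .$$
So $\pi(A\setminus E_n|(n,k))\le e^{-\ell_n}$. For any event $E$ we have
$$\mathrm{KL}^\pi(s)\ge\pi(E|s)\ln\frac1{\mu(E)}-\ln2. \tag{12}$$
It follows that
$$\ell_n-2\le\mathrm{KL}^\pi(n,k)\le\ell_n. \tag{13}$$
The upper bound holds for every late $n$, active or not, because the density is constant on $E_n$ and on its complement and so is at most $e^{\ell_n}$.

*First bound in (11).* For late $n$ let $\zeta^{(k)}=y_nz^{(k)}-M_nz^{(j_n)}$. Since $y_n\le M_n/2$, we have $M_n|z^{(j_n)}|\le2|\zeta^{(j_n)}|$, and hence $y_n|z|\le5|\zeta|$. So every active $n$, early or late, satisfies
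$$\sum_{k=1}^3\pi(Q_z^2)(n,k)\ge\frac{y_n^2|z|^2}{50}.$$
Multiply by $(1-\gamma)\gamma^2\rho_n\omega_n/3$ and sum over active $n$. The bound follows because $\omega_ny_n^2=x_n^2\ge x^2/4$ and, by Lemma B.1, $\sum_{n\text{ active}}\rho_n\ge1/2$.

*Second bound in (11).* Let $U=\pi Q_\vartheta+\tau\mathrm{KL}^\pi$, so that $\delta=Q_\vartheta-c-\gamma PU$. Note that $h\le\epsilon xh$. We bound $\delta$ on each part of $S\times A$.

- At $s_\dagger$, $\delta=0$.
- At $s_{\rm in}$, $|\delta|\le2h+\tau\bar p\le3h$. Here we used $\mathrm{KL}^\pi(s_*)\le|p|\le\bar p$, which holds because $Q_w(s_*,\cdot)$ oscillates by at most $|p|$.
- In an active early block, $\delta=y_n(\vartheta^{(k)}-\vartheta^{(k)}(u_n))$. In an active late block, $Q_\vartheta$ vanishes at $(n,j_n)$ and $\gamma\tau\ell_n=y_nh(u_n)$, so
$$\delta=\mathbf 1_{E_n}\,y_n\Big(\vartheta^{(k)}-\vartheta^{(k)}(u_n)\,\frac{\mathrm{KL}^\pi(n,j_n)}{\ell_n}\Big).$$
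 Using (13) in the late case, both cases give $|\delta|\le C\epsilon y_nh$. The block contributes at most $C\rho_n\epsilon^2x^2h^2$ to $\|\delta\|_\pi^2$.
- In an active block, $\gamma|U|\le y_n(h+h(u_n))\le3y_nh$. Since $\omega_ny_n\le\epsilon x_n$, on $\{s_*\}\times B_n$ we get $|\delta|\le h+3\omega_ny_nh\le7\epsilon xh$.
- In an inactive block, (10) and the upper bound in (13) show that $|\delta|$ and $\gamma|U|$ are at most $y_nZ_n$, where $Z_n=C'(\sigma(u_n)h+h(u_n))$. Since $\sigma(u)\le\sigma(1)u$, this block and $\{s_*\}\times B_n$ together contribute at most
$$2\rho_n(h+x_nZ_n)^2\le C'\rho_n(u_n+\bar p)^7 .$$

By Lemma B.1, for large $u_0$ the inactive contributions sum to at most $1\le(\epsilon xh)^2$. This proves (11). ∎

#### Step 6. The initial layer

Let $p_t=w_t^{(1)}$, $z_t=\theta_t-\vartheta(\bar p_t)$ and $t_0=\epsilon/\sigma(u_0)$. For the instantaneous critic, Lemma B.2 shows that
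$$|z_t|\le C_0\epsilon h(\bar p_t) \tag{14}$$
whenever $w_t\in\mathcal T$.

As long as $t\le t_0$ and $|w_t|\le bu_0/3$, we have $\bar p_t=u_0$ and $w_t\in\mathcal T$. For finite $\eta$ we have $\alpha=2/3$, so $x^2=\sigma/\epsilon^2$. Since $|z_0|\le3h(u_0)$ and $\eta_t\ge1$, Lemma B.2 gives
$$|z_t|\le h(u_0)\max\big\{C_0\epsilon,\ 3e^{-c_0\sigma(u_0)t/\epsilon^2}\big\}.$$

For either flow and small $\epsilon$, it follows that $|\theta_t|\le5h(u_0)$ and $|w_t|\le5\epsilon u_0<bu_0/3$. Hence the solution exists on $[0,t_0]$ and obeys these bounds there. For small $\epsilon$ we also have $3e^{-c_0/\epsilon}\le C_0\epsilon$, so (14) holds at $t_0$ for both flows.

#### Step 7. The flow stays in the tube

Let $[t_0,t_1)\subset[t_0,T_*)$ be the maximal interval on which $w_t\in\mathcal T$ and $|z_t|\le2C_0\epsilon h(\bar p_t)$. Below, $h,\sigma,v,\vartheta$ are evaluated at $\bar p_t$.

On this interval, (3), (8) and $\tau\le\epsilon\sigma$ show that $\xi:=\dot w_t-\vartheta$ satisfies
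$$|\xi|\le|z_t|+3\tau\bar p_t\le C_1\epsilon h,\qquad C_1=2C_0+3.$$
For small $\epsilon$ this gives
$$h/2\le\dot p_t\le2h. \tag{15}$$
In particular $p_t\ge-5\epsilon u_0>-u_0$.

Next, $\frac d{dt}(w_t-W(p_t))=\xi-\xi^{(1)}v$ has norm at most $6C_1\epsilon\dot p_t$. Integrating from $t_0$, we get for small $\epsilon$
$$|w_t-W(p_t)|\le(15+12C_1)\epsilon\bar p_t\le b\bar p_t/2 .$$

Finally, let $\eta$ be finite. At almost every time with $|z_t|\ge C_0\epsilon h$, Lemma B.2 and (15) give, for small $\epsilon$,
$$\frac d{dt}|z_t|\le-\frac{c_0\sigma}{\epsilon^2}|z_t|+5\sigma\dot p_t\le\Big(10-\frac{c_0C_0}\epsilon\Big)\sigma h<0 .$$
Since $h(\bar p_t)$ is non-decreasing, (14) holds on all of $[t_0,t_1)$.

All the inequalities defining $t_1$ have been strictly improved, so $t_1=T_*$.

#### Step 8. Blow-up

By (15) and (6), for large $u_0$,
$$T_*\le t_0+2\int_{-u_0}^\infty\frac{dp}{h(\bar p)}=\frac{4+\epsilon}{\sigma(u_0)}+2\int_{u_0}^\infty\frac{du}{h(u)}\le1 .$$
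If $p_t$ stayed bounded, then (8) and (14) would bound $(\theta_t,w_t)$, contradicting Lemma 2.2. So $p_t\uparrow\infty$, and $|\theta_t|\ge h(\bar p_t)/2\to\infty$.

Let $E$ be the union of the sets $B_n$ over active $n$. Then $\pi_t(E|s_*)\ge1/2$, while $\mu(E)\to0$ as $p_t\to\infty$. By (12), $\mathrm{KL}^{\pi_t}(s_*)\to\infty$. Since $c\ge0$, also $V^{\pi_t}(s_*)\ge\tau\mathrm{KL}^{\pi_t}(s_*)\to\infty$.

Neither $\epsilon$ nor $u_0$ depends on $\eta$ or $\theta_0$, so one model serves for all of them. ∎

### B.3. Proof of Corollary 3.1

Let $r$ be large. Integrating over $\{|a|\ge\sqrt r\}$ gives $\Lambda(r)\ge r(\frac12\ln r)^q-Cr$. On $\{|a|>r\}$ we have $rF(a)\le|a|^2/4$, so $\Lambda(r)\le r(\ln(e+r))^q+C$. Hence $m(r)\asymp(\ln r)^q$, and $\mathcal I_\alpha=\infty$ exactly when $\alpha q\le1$. Now apply Theorems 3.1 and 3.2. ∎

## Appendix C. Proof of Convergence Results

### C.1. Proof of Lemma 4.1

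Fix $K$ with $C_F\mu(F)+\gamma(K+1)<K-1$. We claim that for each measurable $f$ with $|f|\le1$, the function $V=K+f$ is the value of a policy in $\Pi_\mu$.

Choose $H$ with $\mu(F\le H)>0$, and a set $B\subset\{F\le H\}$ of small positive measure. For $l\in[0,1/2]$ let $\mu_l=(1-l)\mu+l\mu(\cdot|B)$ and
$$\chi(s,l)=\int_A(c+\gamma PV)(s,a)\,\mu_l(da)+\tau\,\mathrm{KL}(\mu_l|\mu)-V(s).$$
This is continuous and convex in $l$, and $\chi(s,0)<0$. As $\mu(B)\to0$, the entropy at $l=1/2$ tends to infinity while the other terms stay uniformly bounded. So we may assume that $\chi(s,1/2)>0$ for all $s$.

Then $\chi(s,\cdot)$ has a unique zero $l(s)$. It is measurable because $\{s:l(s)>l\}=\{s:\chi(s,l)<0\}$. The policy $\pi(\cdot|s)=\mu_{l(s)}$ lies in $\Pi_\mu$, and $V$ solves its Bellman equation. This proves the claim.

By Assumption 2.3, $c+\gamma K+\gamma Pf$ lies in the span of the features. Subtracting the case $f=0$ and rescaling shows that every $Pf$ with $f\in B_b(S)$ lies in the span. In particular $1=P1$ does, and hence so does $c$. Coefficients are unique by Assumption 2.2, so $\Psi$ is linear. Finally, $|\Psi f|\le\kappa\beta(|Pf|)\le\kappa\nu(|f|)$. ∎

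### C.2. Proof of Theorem 4.1

Put $z_t=\theta_t-\theta_{\pi_t}$, $\varepsilon_t=Q_{z_t}$, $J_t=\nu(V^{\pi_t}-V^*)$ and $\theta^*=\theta_{\pi^*}$. The differentiations below are justified as in Appendix A.2.

*Stability.* The actor equation reads $\partial_t\ln\frac{d\pi_t}{d\mu}=-(A^{\pi_t}+\varepsilon_t-\pi_t\varepsilon_t)$. Differentiating the Bellman equation, as in [1, Lemma 6.1], gives
$$\partial_tV^{\pi_t}=-(I-\gamma P_{\pi_t})^{-1}\psi_t,\qquad \psi_t:=\pi_t\big(A^{\pi_t}(A^{\pi_t}+\varepsilon_t)\big).$$
Thus $(1-\gamma)\dot J_t=-d_\nu^{\pi_t}(\psi_t)$. Since $\psi_t\ge-\frac14\pi_t(\varepsilon_t^2)$, we have $|\psi_t|\le\psi_t+\frac12\pi_t(\varepsilon_t^2)$. Lemma 4.1 and (1) now give
$$\Big|\frac d{dt}\theta_{\pi_t}\Big|\le\frac{\gamma\kappa}{1-\gamma}\,d^{\pi_t}_\nu(|\psi_t|)\le-\gamma\kappa\dot J_t+\frac{\kappa}{2(1-\gamma)}\|\varepsilon_t\|_{\pi_t}^2 .$$

Let $\mathcal E_t=\frac12|z_t|^2+\gamma\kappa RJ_t$. The choice of $R$ gives $\mathcal E_0<R^2/2$. As long as $|z_t|\le R$, Lemma 2.1 with $\vartheta=\theta_{\pi_t}$ yields
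$$\dot{\mathcal E}_t\le-\Big(\eta_t(1-\sqrt\gamma)-\frac{\kappa R}{2(1-\gamma)}\Big)\|\varepsilon_t\|_{\pi_t}^2\le-\frac\Gamma2|z_t|^2. \tag{16}$$
So $|z_t|$ never reaches $R$, and (16) holds on $[0,T_*)$.

Moreover $|\theta_{\pi_t}-\theta^*|\le\gamma\kappa J_t\le R/2$. Hence $\theta_t$ is bounded, and so is $w_t$ by (3). Lemma 2.2 gives $T_*=\infty$, and Lemma A.1 bounds $\mathrm{KL}^{\pi_t}$ and $\pi_tF^2$ uniformly.

*Convergence.* Following [1, Theorem 6.1], let $D_t=d^{\pi^*}_\nu(\mathrm{KL}(\pi^*|\pi_t))$. By (4),
$$\dot D_t=d_\nu^{\pi^*}\big(\pi^*A^{\pi_t}+(\pi^*-\pi_t)\varepsilon_t\big)\le-(1-\gamma)J_t+C|z_t| .$$
Since $D_t\ge0$, and $\int_0^\infty|z_t|^2dt<\infty$ by (16), we get $\int_0^T\mathcal E_t\,dt\le C(1+\sqrt T)$. As $\mathcal E_t$ is non-increasing, it tends to zero. Therefore $\theta_t\to\theta^*$ and $w_t\to\theta^*/\tau$.

*Rate.* Let $X_t=|\theta_t-\theta^*|$ and $Y_t=|w_t-\theta^*/\tau|+e^{-\tau t}$. The unnormalised log-densities of $\pi_t$ and $\pi^*$ differ by a function $\Delta$ with $|\Delta|\le CY_tF$. With $\pi^l\propto e^{l\Delta}\pi^*$, Lemma A.1 gives
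$$\mathrm{KL}(\pi_t|\pi^*)=\int_0^1l\,\mathrm{Var}_{\pi^l}(\Delta)\,dl\le CY_t^2, \tag{17}$$
uniformly in $s$.

We have $\delta^{\pi_t}_{\theta^*}=-\gamma\tau P\,\mathrm{KL}(\pi_t|\pi^*)$. So by Lemma 2.1 there is $C_2$ such that
$$\dot X_t\le-\tfrac34\eta_t\Gamma X_t\le-\tfrac94\tau X_t\qquad\text{whenever }X_t\ge C_2Y_t^2 .$$

Take $0<\epsilon\le\tau/(4C_2)$ and a time $t_1$ with $X_{t_1}<\epsilon\tau$ and $Y_{t_1}<\epsilon$. As long as $X_t\le\epsilon\tau e^{-2\tau(t-t_1)}$, equation (3) gives $Y_t\le2\epsilon e^{-\tau(t-t_1)}$. At a first time of equality in the bound on $X_t$, we would have $X_t\ge C_2Y_t^2$ and hence $\dot X_t<-2\tau X_t$, which is impossible. So both bounds hold for all $t\ge t_1$. The bound on the value follows from (5) and (17). ∎
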